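# Multileaf Setup Time in Narrow Fields and the Shortest Vector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multileaf setup time of an intensity matrix is the least number of weighted shape matrices that sum to it. We study matrices in which each row changes value only a few times, such as matrices with few columns, and show that estimating their setup time is a lattice problem. Let $N$ be the input length, and suppose that each row changes value at most $\mathrm{polylog}\,N$ times. Then the setup time can be estimated within a polylogarithmic factor in randomized polynomial time *if and only if* the length of a shortest lattice vector can be estimated within a quasi-polynomial factor in randomized polynomial time.

For rows with a bounded number of changes and largest entry $h$, we also compute a decomposition within $O(\sqrt{\log h}\log\log h)$ of optimal in polynomial time. The exponent $\frac12$ is best possible, even for one column, unless a polynomial time quantum algorithm estimates shortest vector lengths in dimension $t$ within $2^{t^{1-\delta}}$ for some $\delta>0$. For the same matrices, the gap problem with a suitable factor $O(\log\log h)$ is not NP-hard under many-one reductions unless the polynomial hierarchy collapses.

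## 1 Introduction

In intensity modulated radiation therapy, the dose from one beam direction is prescribed by an $m\times n$ *intensity matrix* $\mathcal I$ of nonnegative integers. Its rows are called *channels*. A multileaf collimator exposes one interval, possibly empty, in each channel. A setting of the collimator is thus a 0-1 *shape matrix* in which the 1's of every row are consecutive. We consider the unconstrained collimator, whose channels are set independently.

A *plan* is a decomposition $\mathcal I=\sum_{j=1}^k w_jS_j$ into shape matrices with positive integer weights. Its *beam-on time* is $\sum_j w_j$ and its *multileaf setup time* is $k$. We write $Opt$ for the minimum multileaf setup time.

Bansal, Coppersmith and Schieber [5] studied the setup time of one channel. They characterized it by a partition problem, proved that it is APX-hard, and gave a $\frac{24}{13}$ approximation. They left the multileaf setup time open. Its additional difficulty is that all channels must share the same weights. This difficulty is present even in a single column. There each channel alone is trivial, and the task is to find a smallest multiset of positive integers whose subset sums include all the entries. In this paper we determine what kind of computational problem this sharing is.

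We pad each channel with a zero at both ends, and call a place where its value changes a *tick*. Let $z\le n+1$ be the largest number of ticks in a channel, so that $z=2$ for a single column. Let $h\ge4$ be the largest entry and $N$ the length of the input in binary. Note that $Opt\le mn\le N$. Logarithms are to base 2.

An algorithm *estimates $Opt$ within $\alpha$* if, with probability at least $2/3$, it outputs a number between $Opt$ and $\alpha\cdot Opt$. In $\mathrm{GapSVP}_\gamma$ we are given a basis of a lattice of dimension $t$ and a number $\delta$. We must answer yes if the lattice has a nonzero vector of Euclidean length at most $\delta$, and no if it has none of length at most $\gamma(t)\delta$. The factors $\alpha(\cdot)$ and $\gamma(\cdot)$ are assumed to be at least 1, nondecreasing and efficiently computable.

**Results.** Our main result is a pair of randomized polynomial time reductions.

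1. An algorithm for $\mathrm{GapSVP}_\gamma$ yields an estimate of $Opt$ within $O(z\log(N\gamma(N)))$ (Theorem 7).
2. An estimate of $Opt$ within $\alpha(N)$ for single columns yields an algorithm for $\mathrm{GapSVP}_\gamma$ with $\gamma(t)=t^{O(\alpha(t^{10}))}$ (Theorem 4).

Thus a ratio for the setup time corresponds to the *logarithm* of a ratio for the shortest vector. For polylogarithmic $z$ this gives the equivalence stated in the abstract (Corollary 8). It also shows that a constant factor approximation of the multileaf setup time would solve GapSVP within a polynomial factor in the worst case. The hardness of that problem is the basic assumption of lattice cryptography.

The same ideas give the following picture for bounded $z$.

| Ratio | Status |
|---|---|
| $O(\sqrt{\log h}\log\log h)$ | A plan is found in polynomial time (Theorem 9). |
| $(\log h)^{1/2-\epsilon}$ | A polynomial time estimate would solve GapSVP within $2^{O(t^{1-\epsilon/2})}$ in quantum polynomial time (Theorem 4). |
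| $O(\log\log h)$ | A plan is found in pseudo-polynomial time (Theorem 9). The gap problem is in $\mathrm{NP}\cap\mathrm{coAM}$ (Theorem 10). |

The lower bounds apply to general matrices, since they hold for one column. The upper bounds lose a factor of $z$, so we do not determine the approximability of matrices with many ticks per channel.

**Prior work.** The problem is strongly NP-hard for one row [2]. Collins, Kempe, Saia and Young [9] showed that it is NP-hard for one column. Luan, Saia and Young [14] gave a $(1+\log h)$ approximation for general matrices, and Biedl et al. [6] improved the constant in front of $\log h$. We know of no published ratio $(\log h)^{1-\Omega(1)}$, even for one column.

Several of our ingredients are known. The counting argument of Lemma 2 and the spanning property of maximal dissociated sets are standard; see Lev and Yuster [13]. Nguyen and Stern [17] used lattice reduction to recover hidden weights from random subset sums. Micciancio and Mol [15] studied the relation between learning with errors and pseudorandom knapsacks. The use of interactive proofs to limit hardness of approximation follows Goldreich and Goldwasser [10].

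Section 2 relates the setup time to an additive parameter of the entries. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 lists open problems.

## 2 Setup time and dissociated sets

We first reduce a matrix to a set of numbers. In a channel, call an interval $I$ a *run* if, for some integer $y\ge1$, it is a maximal interval of entries that are at least $y$. The *height* of $I$ is its smallest entry minus the larger of its two neighboring entries. This is the number of values $y$ for which $I$ is maximal. Hence the channel is the sum of its runs, weighted by their heights.

Each run is determined by any maximal constant stretch on which it attains its minimum. So a channel has at most $z-1$ runs.

Let $B$ be the set of heights of all runs in all channels. For a single column, $B$ is the set of nonzero entries. We use two facts.

**(F1)** If a plan has weights $w_1,\dots,w_k$, then every $b\in B$ equals $\sum_j\epsilon_jw_j$ for some $\epsilon_j\in\{-1,0,1\}$. This is because $b$ is a difference of two entries.

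**(F2)** If every $b\in B$ is a subset sum of a multiset $W$ of positive integers, then there is a plan whose weights are among $z-1$ copies of $W$. The $i$-th copy delivers the $i$-th run of every channel.

A set of $r$ numbers is *dissociated* if its $2^r$ subset sums are distinct. Equivalently, it satisfies no nontrivial linear relation with coefficients in $\{-1,0,1\}$. Let $d$ be the size of a largest dissociated subset of $B$. The following approximate duality plays the role that the partition theorem plays in [5].

**Theorem 1** *For every intensity matrix,*
$$\frac{d}{\log(d+1)}\;\le\;Opt\;\le\;8zd .$$

The proof uses two lemmas.

**Lemma 2** *Any $r$ elements of $B$ have at most $(r+1)^{Opt}$ distinct subset sums.*

**Proof**: Write the $r$ elements as in (F1), using an optimal plan. Suppose that $w_j$ has coefficient $1$ in $r_+$ of them and $-1$ in $r_-$ of them. In any subset sum, the coefficient of $w_j$ lies in $[-r_-,r_+]$, so it takes at most $r+1$ values. $\square$

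The other direction needs more care. Dissociated sets give representations with signs, whereas a dose cannot be subtracted. The next lemma removes the signs, even when the numbers have very different magnitudes.

**Lemma 3** *Let $0<g_1<\dots<g_r\le h$ and $\lambda\ge0$ be integers. There is a multiset $W$ of at most $4r(\lambda+2)$ positive integers, with sum less than $4h$, that has the following property. If*
$$b=\sum_{j\le J}c_jg_j,\qquad c_j\in\mathbb Z,\quad |c_j|\le2^\lambda,\quad g_J\le b\le h,$$
*then $b$ is a subset sum of $W$. The multiset, and the subset for given $c_j$, can be found in time polynomial in $r$, $\lambda$ and $\log h$.*

**Proof**: Let $e_j=\lfloor\log g_j\rfloor$. Define two strictly increasing integer sequences by
$$s_r=e_r-\lambda-1,\qquad s_j=\min(e_j-\lambda-1,\;s_{j+1}-1),$$
$$u_1=e_1+\lambda+1,\qquad u_j=\max(e_j+\lambda+1,\;u_{j-1}+1).$$
Call a bit position $x\ge0$ *marked* if it lies in some window $[s_j,u_j]$.

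By downward induction on $j$, every integer in $[s_j,e_j-\lambda-1]$ equals some $s_i$. By upward induction, every integer in $[e_j+\lambda+1,u_j]$ equals some $u_i$. Hence at most $r(2\lambda+3)+2r$ positions are marked. The unmarked positions form at most $r$ finite maximal intervals $[x,y)$, which we call *gaps*, and one infinite interval.

Let $g_j^-$ and $g_j^+$ be $g_j$ rounded down and up to a multiple of $2^{\max(s_j,0)}$. Then $g_j^+-g_j^-\le2^{s_j}$ and $g_j^+\le2^{e_j+1}$. Let $W$ consist of the following numbers, omitting those that are zero or exceed $h$:

1. $2^i(g_j-g_j^-)$ and $2^i(g_j^+-g_j)$, for all $j$ and $0\le i\le\lambda$;
2. $2^x$ for each marked position $x$, and $2^y-2^x$ for each gap $[x,y)$.

There are at most $2r(\lambda+1)+r(2\lambda+5)+r=4r(\lambda+2)$ of them. Those of the first kind sum to less than $2^{\lambda+1}2^{s_r+1}\le2h$. Those of the second kind have disjoint sets of binary digits, so they also sum to less than $2h$.

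Now consider $b$. Put $R_j=c_jg_j^-$ if $c_j\ge0$, and $R_j=c_jg_j^+$ otherwise. Then $c_jg_j-R_j$ equals $|c_j|(g_j-g_j^-)$ or $|c_j|(g_j^+-g_j)$. Let $R=\sum_{j\le J}R_j$. Expanding each $|c_j|$ in binary writes $b-R$ as a subset sum of numbers of the first kind. Moreover,
$$0\le b-R\le2^\lambda\sum_{j\le J}2^{s_j}<2^{\lambda+s_J+1}\le g_J\le b .$$
Thus $0<R\le h$.

It remains to represent $R$. Consider a gap $[x,y)$. Every $j$ satisfies $s_j\ge y$ or $u_j<x$. In the first case $2^y$ divides $R_j$. In the second case we use $|R_j|\le2^{u_j}$: since the $u_j$ are distinct, these terms sum to less than $2^x$ in absolute value. Hence $R\bmod2^y$ lies in $[0,2^x)$ or in $(2^y-2^x,2^y)$. So the binary digits of $R$ in the gap are all 0 or all 1.

The same bound shows that $R$ has no nonzero digit in the infinite interval. Therefore $R$ is a subset sum of numbers of the second kind. No number larger than $h$ was used, since $b\le h$. $\square$

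**Proof of Theorem 1**: Lemma 2 gives $2^d\le(d+1)^{Opt}$, which is the lower bound.

For the upper bound, scan $B$ in increasing order. Keep an element unless it is a $\{-1,0,1\}$ combination of the elements already kept. The kept elements are dissociated, since a nontrivial relation would express its largest element through earlier ones. So there are at most $d$ of them. Apply Lemma 3 with $\lambda=0$, and then (F2). $\square$

## 3 Lattice hardness of the setup minimization problem

**Theorem 4** *Suppose that a randomized polynomial time algorithm estimates $Opt$ for single columns.*

*(a) If its ratio is $\alpha(N)$, then GapSVP with factor $t^{O(\alpha(t^{10}))}$ can be solved in randomized polynomial time.*

*(b) If its ratio is $(\log h)^{1/2-\epsilon}$ or $Opt^{1-\epsilon}$, for a fixed $0<\epsilon<\frac12$, then GapSVP with factor $2^{O(t^{1-\epsilon/2})}$ can be solved in quantum polynomial time.*

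The reduction passes through *learning with errors* (LWE). Let $A$ be a uniformly random matrix over $\mathbb Z_q$ with $t$ columns and polynomially many rows. An *LWE vector* for $A$ is
$$y=As/q+e\pmod1 .$$
Here $s\in\mathbb Z_q^t$ is uniform, and the coordinates of $e$ are independent with density proportional to $\exp(-\pi x^2/\beta^2)$. The decision problem is to distinguish $(A,y)$ from $A$ together with a uniformly random vector modulo 1. As usual, real numbers are truncated to polynomially many bits.

We use the following theorem of Regev [19], Peikert [18], and Micciancio and Peikert [16]. See also [8, Theorems 2.16 and 2.17].

**Theorem 5** *Let $q\le2^t$ be a power of two and let $t/q\le\beta\le1/t$. Suppose that a randomized polynomial time algorithm solves decision LWE with inverse polynomial advantage. Then GapSVP in dimension $t$ with factor $O(t^2/\beta)$ can be solved in quantum polynomial time. If $q\ge2^{t/2}$, it can be solved in classical randomized polynomial time.*

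We encode each vector as one entry of a column. Let $\ell,\mu,\sigma$ be positive integers with $\sigma\le2^\ell$, and put $L=\ell\mu$ and $M=6L^2$. For $y\in[0,1)^\mu$ define
$$D(y)=\sum_{i=1}^{\mu}\lfloor2^\ell y_i\rfloor\,2^{\ell(i-1)},\qquad a(y)=D(y)+3\sigma\sum_{i=0}^{\mu}2^{\ell i}.$$
Note that $a(y)<7\sigma2^L<2^{2L+3}$. So a column of $M$ such entries has $\log h=O(L)$ and $N=O(L^3)$.

**Lemma 6** *Consider the column with entries $a(y^1),\dots,a(y^M)$.*

*(i) Suppose that there are $v_1,\dots,v_\sigma\in[0,1)^\mu$ such that every $y^x$ is congruent modulo 1 to a subset sum of the $v_j$ plus a vector $e$ with $\|e\|_\infty\le\sigma2^{-\ell}$. Then $Opt\le\sigma+(\mu+1)\log(12\sigma)$.*

*(ii) If the $y^x$ are independent and uniform, then $Opt\ge L$ with probability at least $1-2^{-L^2}$.*

**Proof**: (i) Fix one of the vectors, $y$. Write $y_i=\sum_{j\in J}v_{ji}+e_i-\kappa_i$ with integers $\kappa_i$. Since $|e_i|\le1$, we have $|\kappa_i|\le\sigma$. Taking integer parts gives
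$$\lfloor2^\ell y_i\rfloor=\sum_{j\in J}\lfloor2^\ell v_{ji}\rfloor+\eta_i-2^\ell\kappa_i,$$
with integers $|\eta_i|\le2\sigma$. Setting $\kappa_0=\eta_{\mu+1}=0$, we obtain
$$a(y)=\sum_{j\in J}D(v_j)+\sum_{i=0}^{\mu}(3\sigma+\eta_{i+1}-\kappa_i)\,2^{\ell i}.$$
Each coefficient in the last sum lies in $[0,6\sigma]$. So it suffices to use as weights the nonzero numbers $D(v_j)$, and the numbers $2^{\ell i+f}$ with $0\le i\le\mu$ and $0\le f\le\log(6\sigma)$.

(ii) Each entry is uniform on a set of $2^L$ integers. A plan with fewer than $L$ shapes gives a list of $L-1$ integers in $[0,2^{2L+3})$ whose subset sums include all the entries. There are at most $2^{L(2L+3)}$ such lists. A fixed list has at most $2^{L-1}$ subset sums, so it succeeds with probability at most $2^{-M}$. The union bound completes the proof. $\square$

**Proof of Theorem 4**: By taking the median of repeated runs, we may assume that the estimate fails with probability $o(1)$.

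In both parts we set $\beta=2^{-\ell}$. We give a test that distinguishes, with constant advantage, $M$ independent LWE vectors for one matrix $A$ from $M$ uniform vectors. Such a test solves decision LWE with advantage $\Omega(1/M)$ by the usual hybrid argument. We place the challenge at a random position, fill the earlier positions with fresh LWE vectors for $A$, and fill the later ones with uniform vectors. With probability $1-o(1)$, all noise coordinates are at most $\sqrt t\,\beta$ in absolute value.

(a) Let $\ell=\lceil C\alpha(t^{10})\log t\rceil$ for a large constant $C$. If $\ell>t/2$, the LLL algorithm [12] already achieves the claimed factor. Otherwise take $q=2^t$, let $A$ have $\mu=t^2$ rows, and let $\sigma=t^2$. Encode the $M$ vectors as a column. For large $t$ its length is $N\le t^{10}$.

Expanding $s$ in binary writes $As/q$ as a subset sum of the $t^2$ vectors $2^fA_j/q$, where $A_j$ is a column of $A$ and $0\le f<t$. So for LWE vectors Lemma 6(i) gives $Opt=O(t^2\log t)$. For large $C$ the estimate is then less than $L=\ell t^2$. For uniform vectors it is at least $L$, by Lemma 6(ii). This is the required test, and Theorem 5 gives the factor $O(t^22^\ell)$.

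(b) Here we need a shorter encoding. We obtain it by eliminating $s$, as in [1]. Take $\ell=\lceil t^{1-\epsilon/2}\rceil$ and $q=2^{\ell+\lceil\log t\rceil}$. Let $A$ consist of two $t\times t$ blocks $A'$ and $A''$, and split each vector accordingly into $y'$ and $y''$. With probability more than $1/4$ the block $A'$ is invertible modulo $q$. If it is not, the test answers "uniform".

Round $qy'$ to the nearest integer vector $p$, and put
$$\tilde y=y''-A''(A')^{-1}p/q\pmod1 .$$
For a uniform vector, $\tilde y$ is uniform. For an LWE vector, $p\equiv A's+f\pmod q$, where $f$ is an integer vector with
$$\|f\|_\infty\le q\sqrt t\,\beta+\tfrac12<t^2 .$$
Hence $\tilde y\equiv e''-A''(A')^{-1}f/q$, where $e''$ is the noise in $y''$. Expanding the coordinates of $f$ in binary, with either sign, shows that Lemma 6(i) applies with $\mu=t$ and $\sigma=2t\lceil2\log t\rceil$.

So the column that encodes the vectors $\tilde y$ has $Opt=O(t\log t)$ in the LWE case, and $Opt\ge\ell t$ in the uniform case. The gap is $\Omega(t^{1-\epsilon/2}/\log t)$. Since $\log h=O(t^2)$, both assumed ratios are $O((t\log t)^{1-\epsilon})$ in the LWE case, which is smaller than the gap. The estimate therefore gives the required test, and Theorem 5 applies. $\square$

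## 4 Approximating the minimum setup time

By Theorem 1, it is enough to understand the dissociated subsets of $B$. We first estimate $Opt$ using GapSVP, then construct plans, and finally show that a large value of $Opt$ has a short interactive proof.

### 4.1 Estimating the setup time from shortest vectors

**Theorem 7** *Given an algorithm for $\mathrm{GapSVP}_\gamma$, one can estimate $Opt$ within $O(z\log(N\gamma(N)))$ in randomized polynomial time, with polynomially many calls to that algorithm.*

**Proof**: The idea is to reduce the heights modulo a random prime. If there are few weights, some multiplier makes all the heights small at once. If there is a large dissociated set, no multiplier does.

We may assume that $N$ is large and, by [12], that $\gamma(t)\le2^t$. Let $a\in\mathbb Z^t$ list the elements of $B$, so $t\le N$. Put $\Gamma=\lceil\gamma(N)\rceil$ and $Q=\Gamma N^8$.

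For each $k=1,\dots,N$ we perform the following test. Let $r=k\lceil\log Q\rceil\le2N^2$, and choose a uniformly random prime $p$ between $2^r$ and $2^{r+1}$. Compute a basis of the lattice
$$\Lambda=\mathbb Za+p\mathbb Z^t,$$
and call the algorithm on it with $\delta=p/(\Gamma N^6)$.

There are at least $2^r/(4r)$ primes in this range, and a nonzero integer of absolute value at most $rh$ is divisible by at most $\log(rh)/r$ of them. Hence, for any such integer $x$,
$$\Pr[\,p\text{ divides }x\,]\le\frac{4\log(rh)}{2^r}\le\frac{5N}{2^r}. \tag{1}$$

*If $Opt\le k$, the answer is yes with probability at least $1-N^{-2}$.* Let $w_1,\dots,w_k$ be the weights of a plan, padded with zeros. Divide $[0,p)^k$ into $Q^k<p$ equal cubes. Two of the $p$ points $xw\bmod p$, for $0\le x<p$, lie in the same cube. So there is an $x\not\equiv0\pmod p$ with
$$xw_j\equiv w'_j\pmod p,\qquad|w'_j|\le p/Q\qquad\text{for all }j.$$
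By (F1), $a=Hw$ for a matrix $H$ with entries in $\{-1,0,1\}$. The vector $v=Hw'$ is congruent to $xa$, so it lies in $\Lambda$. Its length is at most $\sqrt t\,kp/Q\le\delta$. It is nonzero unless $p$ divides $a_1$, and by (1) this has probability at most $N^{-2}$.

*If $d\ge r$, the answer is no with probability at least $1-N^{-2}$.* Fix a dissociated set of $r$ heights. Let $\pi(p)$ be the probability that two independent random subsets of it have congruent sums modulo $p$. By (1), the expectation of $\pi(p)$ is at most $(5N+1)2^{-r}$. By Markov's inequality, $\pi(p)\le6N^32^{-r}$ with probability at least $1-N^{-2}$. In that event the number of residues taken by the subset sums is at least
$$1/\pi(p)>p/(12N^3). \tag{2}$$

Suppose that $\Lambda$ has a nonzero vector $v$ of length at most $\Gamma\delta=p/N^6$. As $v$ is shorter than $p$, we have $v\equiv xa$ for some $x\not\equiv0$. Multiplication by $x$ permutes the residues, and it maps the subset sums to subset sums of $r$ coordinates of $v$. These lie in an interval of length at most $rp/N^6\le2p/N^4$. For large $N$ this contradicts (2).

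Let $k^*$ be the least $k$ for which the answer is yes. With probability $1-O(1/N)$ we have both $k^*\le Opt$ and $d<k^*\lceil\log Q\rceil$. By Theorem 1,
$$k^*\le Opt\le8z\lceil\log Q\rceil k^*.$$
We output the right hand side. $\square$

Theorems 4(a) and 7 together give the equivalence.

**Corollary 8** *Fix $c\ge1$. The following statements about randomized polynomial time are equivalent.*

1. *$Opt$ can be estimated within $(\log N)^{O(1)}$ for single columns.*
2. *$Opt$ can be estimated within $(\log N)^{O(1)}$ for all matrices with $z\le(\log N)^c$.*
3. *GapSVP can be solved with factor $2^{(\log t)^{O(1)}}$.*

*They remain equivalent if the factors are replaced by "$N^\epsilon$ for every $\epsilon>0$" in the first two statements and "$2^{t^\epsilon}$ for every $\epsilon>0$" in the third.*

### 4.2 Constructing a plan

**Theorem 9** *(a) In polynomial time one can find a plan with*
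$$O\big(z\cdot\min\{Opt^2\log^2(2\,Opt),\ \log h\}\big)$$
*shapes. Its approximation ratio is $O(z\sqrt{\log h}\log\log h)$.*

*(b) In time polynomial in $N$ and $h$ one can find a plan with ratio $O(z\log\log h)$.*

*In both cases the beam-on time is at most $4z$ times the minimum. Hence these ratios hold for every nonnegative linear combination of beam-on and setup times.*

**Proof**: (a) We repeat the scan in the proof of Theorem 1 with an approximate test. Suppose that $g_1,\dots,g_J$ have been kept, and that $b$ is the next height. If $\sum_jc_jg_j=b$ has no integer solution, keep $b$.

Otherwise the integer solutions form a coset of a lattice of rank $J-1$. A point of the coset and a basis of the lattice can be computed in polynomial time. Babai's nearest plane algorithm [3] then finds a solution $c$ whose length is at most $2^{J/2}$ times the minimum. If $\|c\|\le2^{J/2}\sqrt J$, record $c$ as the representation of $b$. If not, keep $b$.

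A height that is a $\{-1,0,1\}$ combination of the kept elements is never kept. So the kept set is again dissociated, and its size $r$ is at most $d$. All recorded coefficients are at most $2^r$ in absolute value. Lemma 3 with $\lambda=r$, followed by (F2), gives a plan with $O(zd^2)$ shapes.

Applying (F2) to the powers of two up to $h$ gives a second plan, with $O(z\log h)$ shapes. We output the better of the two. Theorem 1 implies $d=O(Opt\log(2\,Opt))$, which gives the stated number of shapes. It also bounds the ratio by
$$O\Big(z\cdot\min\{d^2,\log h\}\cdot\frac{\log(d+1)}{d}\Big).$$
This expression is largest at $d=\sqrt{\log h}$.

(b) The subset sums of a dissociated set are distinct, so $2^d\le dh+1$ and $d=O(\log h)$. The exact test in the proof of Theorem 1 can be performed by dynamic programming over the sums in $[-dh,dh]$. This gives at most $8zd$ shapes, and a ratio of at most $8z\log(d+1)$.

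In every case the multiset used in (F2) has sum less than $4h$, and every plan has beam-on time at least $h$. $\square$

For bounded $z$, Theorem 4(b) shows that both exponents in part (a) are best possible under the lattice assumption stated there. These are the $2$ in $Opt^2$ and the $\frac12$ in $\sqrt{\log h}$.

### 4.3 A limit on NP-hardness

One may ask whether the lattice assumptions could be replaced by $\mathrm P\ne\mathrm{NP}$. The next theorem gives evidence against this for small $z$ and all but very small ratios.

**Theorem 10** *There is a constant $C$ such that the following promise problem is in $\mathrm{NP}\cap\mathrm{coAM}$: given $\mathcal I$ and $k$, distinguish $Opt\le k$ from $Opt>Czk\log(2k)$. If it is NP-hard under many-one reductions, the polynomial hierarchy collapses.*

**Proof**: A plan certifies the first case. For the second we may assume $k\le N$. Choose $r=O(k\log(2k))$ with $2^r\ge4(r+1)^k$, and choose $C$ so that $8r\le Ck\log(2k)$.

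In the second case Theorem 1 gives $d>r$, so some $r$ heights have $2^r$ distinct subset sums. In the first case Lemma 2 shows that any $r$ heights have at most $2^r/4$. The prover sends $r$ heights. The two parties then run the set lower bound protocol of Goldwasser and Sipser [11] on the set of subset sums, in which membership has a short certificate. This protocol has a constant number of rounds, so the complementary problem is in AM [4].

NP-hardness would give $\mathrm{coNP}\subseteq\mathrm{AM}$, and hence the collapse [7]. $\square$

We always have $Opt\le z(1+\log h)$, so only $k$ below this bound matters. For bounded $z$ the factor in Theorem 10 is therefore $O(\log\log h)$.

## 5 Conclusions and open problems

When channels have few ticks, estimating the multileaf setup time is equivalent, in the sense of Corollary 8, to estimating the length of a shortest lattice vector. With a bounded number of ticks, the best polynomial time ratio is $(\log h)^{1/2+o(1)}$, provided that GapSVP with factor $2^{t^{1-\delta}}$ is hard for quantum polynomial time for every $\delta>0$.

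Three questions remain open.

1. Is it NP-hard to approximate the setup time of general matrices within every constant? Theorem 10 does not rule this out.
2. Can an algorithm for GapSVP be used to construct a plan? Theorem 7 only estimates its size.
3. Can the logarithmic gap between our reductions be closed? A constant ratio for one column solves GapSVP within a polynomial factor, while the converse gives only $O(\log N)$.
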